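# Rich networks lose equality reasoning when objects can appear in many places

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network in the rich regime can learn from a handful of symbols whether two symbols are equal. Tong and Pehlevan (2025) attribute this to hidden units whose weights on the two input slots are parallel or antiparallel. In an image, however, the symbols may occupy any two of $K$ patches, and $K$ patches cannot be pairwise antiparallel. We ask what the rich solution does in that case, and we solve the max-margin problem for every $K\ge9$ and any number of orthonormal training symbols. Antiparallel units disappear. Every unit of every optimal network has identical weights on all patches, and accuracy on unseen symbols is exactly $1/2$. The same holds at every global minimum of the logistic loss with weight decay. With Gaussian training symbols in dimension $d$, networks of nearly maximal margin stay near chance until the number of symbols is proportional to $d$, and this order is tight for fixed $K$. The ranking of the learning regimes can even reverse: trained on a complete orthonormal basis, a lazy network approaches perfect accuracy while the rich network is at chance.

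**Keywords:** equality reasoning; same-different; max margin; weight sharing; rich and lazy learning

## 1 Introduction

Whether two objects are the same does not depend on where they are. A learner that has acquired the concept should be able to apply it to new objects at any locations it has practiced.

Tong and Pehlevan (2025) give an account of how a multi-layer perceptron (MLP) acquires this concept when the objects occupy two fixed slots. In the rich regime, units with positive readouts develop equal weights on the two slots, and units with negative readouts develop opposite weights. Their heuristic analysis and simulations indicate that five training symbols give about 95 percent accuracy in any dimension. They extend the account experimentally to PSVRT, where two patterns are placed on a grid of patches. In inspecting a $2\times2$ grid, they observe that the patches cannot all be mutually antiparallel.

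We ask what this obstruction does as the grid grows. One might expect the network to compromise, making each negative unit antiparallel on as many pairs of patches as it can. Instead, from $3\times3$ onward, the max-margin network gives up antiparallel weights entirely. It replaces them with one unit that acts as a bias on the training symbols and fails to act as one on new symbols.

**Contributions**

- We identify the units of all max-margin ReLU networks for $K\ge9$ patches and any number $L\ge2$ of orthonormal symbols. These networks, and all optimal networks with weight decay, are exactly translation invariant and exactly at chance (Theorem 1).
- We show that with Gaussian symbols the max-margin network needs $\Theta(d)$ symbols. The lower bound also covers approximate maximizers (Theorem 2).
- We exhibit training sets on which the lazy network is asymptotically perfect and the rich network is at chance (Theorem 3).
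- We show that the collapse does not occur for $K\le5$ and large $L$, which settles every square grid. We also explain the weight pattern observed on the $2\times2$ grid (Propositions 4 and 5).

### 1.1 Related work

The closest result is Theorem 1 of Tong and Pehlevan (2025). It treats two slots, quadratic activations, fixed readouts and the average margin, with $L\to\infty$. We treat ReLU activations, trained readouts and the true margin at finite $L$. Their task builds on Geiger et al. (2023). PSVRT is due to Kim et al. (2018), who found that larger images make it harder for convolutional networks.

Margin maximization is a standard model of rich learning (Wei et al., 2019; Chizat & Bach, 2020), although gradient flow need not find a global maximizer (Vardi et al., 2022). We follow Morwani et al. (2024), who solved algebraic tasks with polynomial activations, in using class weights to reduce the problem to a single unit. We then decompose that unit into level sets, as in the extension of Lovász (1983). The main new step is a sharp inequality for units with negative readouts (Lemma 2).

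Feature learning is known to hurt on some other tasks, including regression of smooth targets (Petrini et al., 2022) and transitive inference (Lippl et al., 2024). Convolutional structure can also emerge in fully connected networks (Ingrosso & Goldt, 2022). In our setting, exact weight sharing is itself the reason for the failure. Recent theories of relational generalization analyze kernel models (Boix-Adserà et al., 2024; Cheng & Lippl, 2026; Guan & Bradic, 2026). Our lazy calculation uses the same reduction by symmetry as Lippl et al. (2024).

## 2 Setup

An image has $K$ patches, each a copy of $\mathbb R^d$. For $p\ne q$, the input $x_{pq}(z,z')\in\mathbb R^{Kd}$ contains $z$ in patch $p$, contains $z'$ in patch $q$, and is blank elsewhere.

Given symbols $s_1,\dots,s_L$ with $L\ge2$, the training set consists of all inputs $x_{pq}(s_u,s_{u'})$. The label is $y=1$ (*same*) if $u=u'$ and $y=-1$ (*different*) otherwise. Every pair of patches is seen in training.

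A test input uses a uniformly random pair of patches and a fresh symbol $z\sim\mathcal N(0,I/d)$. With probability $1/2$ we set $z'=z$, and otherwise $z'$ is an independent copy. For $K=2$ this is the task of Tong and Pehlevan. For larger $K$ it is PSVRT with their Gaussian symbols in place of bit patterns.

The model is their bias-free MLP,
$$f(x)=\sum_{i=1}^m a_i\,\phi(w_i\cdot x),\qquad \phi(s)=\max(s,0),$$
which answers *same* when $f>0$. We write $w=(v^1;\dots;v^K)$, and call a unit *parallel* if $v^1=\dots=v^K$.

Let $\theta$ collect the parameters. The *normalized margin* is $\min yf(x)/(\frac12\|\theta\|^2)$, with the minimum taken over the training set. We represent the rich regime by the *max-margin networks*, which maximize it. We also consider global minimizers of
$$\mathcal L(f)+\tfrac\lambda2\|\theta\|^2,\tag{1}$$
where $\mathcal L$ is the logistic loss with the two classes weighted equally. We represent the lazy regime by the max-margin classifier of the neural tangent kernel (NTK; Jacot et al., 2018).

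## 3 Same-different analysis with many patches

### 3.1 Hand-crafted solutions

An MLP can express a solution that generalizes. The function
$$g(x)=\|z+z'\|-1.2\,\|x\|\tag{2}$$
classifies nearly orthonormal symbols correctly wherever they are placed, and both of its terms are averages of ReLU units.

A second solution fits the training set more cheaply. Suppose the symbols are orthonormal. For $\sigma\in\{\pm1\}^L$, the *subset unit* $\sigma$ has weights $\sum_u\sigma_us_u$ on every patch. Its *density* $r$ is the fraction of positive signs. The *centroid unit* is the subset unit of density 1. It outputs 2 on every training input.

Fix $0<k<L$ and put $r=k/L$. Spread a total readout $A$ evenly over the subset units of density $r$, and give the centroid unit readout $-B$, where
$$A=\frac{L-1}{r(L-k)},\qquad B=\frac{L-1}{L-k}-\frac12>0.\tag{3}$$
The output is $2rA-2B=1$ on *same* examples and $2rA\frac{k-1}{L-1}-2B=-1$ on *different* examples.

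### 3.2 Rich regime

Define
$$\tau=\max_{r\in\{0,1/L,\dots,1\}}\frac{r(1-r)}{1+r}.$$
The fraction is at least $1/6$ exactly when $r\in[1/3,1/2]$, and this interval always contains a multiple of $1/L$. Hence $\tau\ge1/6$. As $L\to\infty$, we have $\tau\to3-2\sqrt2$, and the optimal density tends to $\sqrt2-1$.

**Theorem 1.** *Let $K\ge9$, let the symbols be orthonormal, and let $m\ge L^2$. Units are described up to positive rescaling, and zero units are ignored.*

*(a) In every max-margin network, each unit with a positive readout is a subset unit whose density attains $\tau$. Each unit with a negative readout is the centroid unit. The maximal normalized margin is*
$$\frac{2\tau}{(2-\tau-2/L)\sqrt{KL}}.$$

*(b) For every $\lambda>0$, every unit of every global minimizer of (1) is a subset unit.*

*(c) All networks in (a) and (b) have test accuracy exactly $1/2$.*

Parts (a) and (b) are proved in Appendix C. Part (c) follows directly from them. A network of parallel units computes $F(z+z')$ for a positively homogeneous $F$. On *same* test inputs, $z+z'=2z$. On *different* test inputs, $z+z'$ has the law of $\sqrt2\,z$. The two distributions differ only in scale, so the network answers *same* equally often on both.

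On the training set, the network compares the size of $z+z'$ with the constant supplied by the centroid unit. On new symbols, that unit reports only a random projection of $z+z'$, and the reference level is lost.

The failure persists when orthogonality and optimality hold only approximately.

**Theorem 2.** *Draw the training symbols independently from $\mathcal N(0,I/d)$.*

*(a) For every $\eta>0$ there is a $c>0$ such that the following holds whenever $K\ge9$, $7\le L\le cd$ and $m\ge L^2$. With probability at least $1-2e^{-cd}$, the training set is separable, and every network with at least $1-c$ times the maximal normalized margin has test accuracy within $\eta$ of $1/2$.*

*(b) There is an absolute constant $C_0$ such that, if $d\ge C_0\log L$ and $m\ge K^2L^2$, any choice of max-margin network has expected test error at most $C_0\sqrt{Kd/L}$.*

For fixed $K\ge9$, the number of symbols required is therefore of order $d$. Both learning from few symbols and insensitivity to dimension are lost.

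### 3.3 Lazy regime

A lazy network cannot reorganize its hidden weights, which here protects it.

**Theorem 3.** *Fix $K\ge2$ and train on $L$ orthonormal symbols, where $0.91d\le L\le d$. As $d\to\infty$, the test accuracy of the NTK max-margin classifier tends to 1.*

The proof is in Appendix D. For $K\ge9$, Theorem 1 says that on the same training set the rich network has accuracy $1/2$, even if the symbols span $\mathbb R^d$.

## 4 Relation to the vision experiments

Tong and Pehlevan visualize PSVRT weights on a $2\times2$ grid. This is the one square grid on which the collapse does not occur.

**Proposition 4.** *Let $2\le K\le5$, let the symbols be orthonormal, and let $m\ge K^2L^2$. For all sufficiently large $L$, every max-margin network contains a unit that is not parallel.*

In their visualization, a negative unit has two pairs of parallel patches, and they leave the reason open. This pattern is optimal for the average margin with unlimited symbols, which is the setting of their own theorem.

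**Proposition 5.** *Let $K$ be even. Among vectors with $\|w\|=1$, the difference*
$$\mathbb E[\phi(w\cdot x)\mid\text{different}]-\mathbb E[\phi(w\cdot x)\mid\text{same}]$$
*under the test distribution is maximal exactly when half of the patches carry some vector $v$ and the other half carry $-v$.*

With quadratic activations, every $w$ with $\sum_pv^p=0$ would be optimal. The parallel pairs are thus an effect of the ReLU. Both propositions are proved in Appendix E.

Their experiments on larger grids use 25-dimensional bit patterns and report the best accuracy reached during a finite run. Our theorems do not contradict those measurements. They show that margin maximization cannot supply a dimension-free explanation for them.

## 5 Discussion

The networks of Theorem 1 would pass a natural inspection for conceptual representations. Their weights are task-specific, and they have discovered exact translation invariance without being given it. Yet their answers carry no information about the equality of new symbols. Richness selects the cheapest fit to the training set, and the number of available locations affects whether that fit expresses the concept.

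Our results concern global and nearly global optima. We do not prove that gradient descent reaches them, and stopping early may avoid the collapse. We also leave open whether the collapse occurs for $K=6,7,8$, and what the test accuracy is for $3\le K\le5$.

# Appendix

## A Single-unit details

On the training set, a unit is described by its $L\times K$ *table* $\omega_{up}=v^p\cdot s_u$. Write $\langle\cdot\rangle$ for the average over all entries, and put $\|\omega\|_\circ=\langle\omega^2\rangle^{1/2}$. A *subset table* has $K$ identical columns with entries $\pm1$. Define
$$S(\omega)=\operatorname*{avg}_{p\ne q,\ u}\phi(\omega_{up}+\omega_{uq}),\qquad D(\omega)=\operatorname*{avg}_{p\ne q,\ u,u'}\phi(\omega_{up}+\omega_{u'q}),\qquad H_t=\tfrac12(D-tS).$$
The average defining $D$ includes $u=u'$. Note that $0\le S/2\le\langle\omega_+\rangle$.

A *pattern* is a table with entries in $\{-1,0,1\}$. Let $\sigma^s=\operatorname{sgn}(\omega)1\{|\omega|>s\}$. The identity
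$$\phi(x+y)=x_++y_+-\min(x_+,y_-)-\min(x_-,y_+)$$
gives
$$H_t(\omega)=\int_0^\infty H_t(\sigma^s)\,ds.\tag{A.1}$$

For a pattern, let $\alpha_p$ and $\beta_p$ be the fractions of positive and negative entries in column $p$. Let $o_{pq}$ be the fraction of rows that are positive in column $p$ and negative in column $q$. The same identity gives
$$H_t(\sigma)=\operatorname*{avg}_{p\ne q}\big[(1-t)\alpha_p-\alpha_p\beta_q+t\,o_{pq}\big].\tag{A.2}$$
In particular, a subset table of density $r$ has $-H_t=r(t-r)$. Put $\psi(t)=\max_{r\in\{0,1/L,\dots,1\}}r(t-r)$.

**Lemma 1.** *Let $K\ge2$, $t\le1$ and $\psi(t)>0$. Then $-H_t(\omega)\le\psi(t)\|\omega\|_\circ$. For $\omega\neq0$, equality requires a positive multiple of a subset table whose density attains $\psi(t)$.*

*Proof.* Write $\psi=\psi(t)$, and note that $\psi\le t$. For fixed $\alpha\in\{0,1/L,\dots,1\}$, consider
$$\alpha\beta-(1-t)\alpha-(t-\psi)(\alpha+\beta-1)_+-\psi(\alpha+\beta).$$
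This is piecewise linear in $\beta$. At $\beta=0$, $1-\alpha$ and $1$, it equals $-(1-t+\psi)\alpha$, $\alpha(t-\alpha)-\psi$ and $-\psi$. It is therefore nonpositive on $[0,1]$.

Since $o_{pq}\ge(\alpha_p+\beta_q-1)_+$, Eq. (A.2) gives $-H_t(\sigma)\le\psi\langle|\sigma|\rangle-\psi\,\bar o(\sigma)$, where $\bar o=\operatorname{avg}_{p\ne q}o_{pq}$. Integrating over levels,
$$-H_t(\omega)\le\psi\langle|\omega|\rangle-\psi\int_0^\infty\bar o(\sigma^s)\,ds\le\psi\|\omega\|_\circ.\tag{A.3}$$
Equality forces $|\omega|$ to be constant and all columns to agree. ∎

**Lemma 2.** *Let $K\ge9$ and $t\le5/6$. Then $H_t(\omega)\le(1-t)\|\omega\|_\circ$, with equality only if $\omega$ is a nonnegative constant.*

## B Proof of Lemma 2

Since $H_t=H_{5/6}+(\frac56-t)S/2$, it suffices to take $t=5/6$. It also suffices to take $K=9$. Indeed, $H_t(\omega)$ is the average of $H_t$ over the nine-column subtables, whose average norm is at most $\|\omega\|_\circ$. Equality for $\omega$ then forces every such subtable to be constant.

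Put $\mathcal H=432H_{5/6}$, and let $\xi$ maximize $\mathcal H(\omega)-\frac12\|\omega\|_\circ^2$. By homogeneity, these maximizers are exactly the maximizers of $\mathcal H$ on the unit sphere, scaled to have norm equal to the maximal value. The constant table shows that $\|\xi\|_\circ\ge72$.

If $\xi$ has no negative entry, then $\mathcal H(\xi)=72\langle\xi\rangle$, and Cauchy–Schwarz forces $\xi\equiv72$. We therefore assume that $\xi$ has a negative entry and prove the contradiction $\|\xi\|_\circ<72$.

In this appendix, $\mathbb E$ and an overbar both denote averages over rows. A row of $\xi$ has $I$ positive, $J$ negative and $Z$ zero entries, and $\bar J>0$.

### B.1 A bound for patterns

Suppose a row of a pattern has $i$ positive and $j$ negative entries, and put $n=i+j$. By (A.2),
$$\mathcal H(\sigma)=\mathbb E[8i+5ij]-X,\qquad X=432\operatorname*{avg}_{p\ne q}\alpha_p\beta_q=\tfrac{16}3\,\bar i\,\bar j-54\operatorname{Cov}_p(\alpha_p,\beta_p).$$
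The covariance is at most $\frac14\operatorname{Var}_p(\alpha_p+\beta_p)$. Convexity of the variance bounds this by $\frac14\mathbb E[n(9-n)]/81$. Hence
$$X\ge\tfrac{16}3\,\bar i\,\bar j-\tfrac16\mathbb E[n(9-n)].\tag{B.1}$$

### B.2 Optimality conditions

Let $\sigma^s$ be the level patterns of $\xi$, for $s\ge0$. By (A.1), $\mathcal H(\xi+\epsilon\sigma^s)=\mathcal H(\xi)+\epsilon\mathcal H(\sigma^s)$ for small $\epsilon$ of either sign. Optimality gives
$$\mathcal H(\sigma^s)=\big\langle|\xi|\,1\{|\xi|>s\}\big\rangle.\tag{B.2}$$

Put $M=|\xi|-72$ and $\Lambda=\min(54\bar J,72)$. We claim that
$$M\ge-\Lambda\ \text{ entrywise},\qquad\text{and }Z\equiv0\text{ if }\bar J<4/3.\tag{B.3}$$
Only $\bar J<4/3$ needs proof. The right derivative of the objective in any single entry is nonpositive. It follows that $\xi_{up}\ge432\chi-360$, where $\chi$ is the fraction of entries outside column $p$ whose sum with $\xi_{up}$ is nonnegative.

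At most a fraction $\bar J/8$ of the entries outside a column are negative. So any entry that has a nonnegative sum with every nonnegative entry is at least $72-54\bar J>0$. This applies to all nonnegative entries. It would then also apply to a negative entry of magnitude at most $72-54\bar J$, so no such entry exists. This proves (B.3).

Define
$$\Delta=-\langle M\rangle=72-\mathcal H(\sigma^0),\qquad Q=\Lambda\langle M_+\rangle+2\int_0^\infty\langle(M-\Theta)_+\rangle\,d\Theta.$$
Then $Q=\langle M_+(M_++\Lambda)\rangle$, which is at least $\langle M(M+\Lambda)\rangle$ by (B.3). Also,
$$\|\xi\|_\circ^2-72^2=\langle M(M+\Lambda)\rangle-(144-\Lambda)\Delta.$$
It remains to prove
$$Q<(144-\Lambda)\Delta.\tag{B.4}$$

### B.3 Bounds on $Q$ and $\Delta$

For $\ell=1,2,3,4$, let $\Gamma_\ell=\ell(37-5\ell)$, so that $(\Gamma_\ell)=(32,54,66,68)$. We claim that for all $\Theta,h\ge0$,
$$\langle(M-\Theta)_+\rangle\le\frac{3h^2}{64}+\mathbb E\max_{1\le\ell\le\min(J,4)}(U_\ell)_+,\qquad U_\ell=\Gamma_\ell-\Theta-h\sqrt{\ell(9-\ell)},\tag{B.5}$$
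where an empty maximum is zero.

By (B.2), the left side equals $\mathbb E[j(5i-8)-\Theta n/9]-X$ for the pattern $\sigma^{72+\Theta}$. Set to zero every row that does not contain both signs. This cannot decrease the first term or increase $X$.

Now apply (B.1), together with
$$\tfrac{16}3\bar i\,\bar j\ge\tfrac{16}3\big(\mathbb E\sqrt{ij}\big)^2\ge h\,\mathbb E\sqrt{ij}-\tfrac{3h^2}{64}.$$
Each remaining row contributes at most
$$j(5i-8)+\tfrac16n(9-n)-\tfrac19\Theta n-h\sqrt{ij}.$$
Let $\ell=\min(i,j)$, so that $1\le\ell\le\min(J,4)$. Then
$$\frac9n\Big[j(5i-8)+\frac{n(9-n)}6\Big]\le\Gamma_\ell-(9-n)\Big[\frac{\ell(5\ell+8)}n-\frac32\Big]\le\Gamma_\ell,$$
because $\ell(5\ell+8)/n\ge13/8$ when $n\le8$. Moreover, $\frac9n\sqrt{ij}\ge\sqrt{\ell(9-\ell)}$, since $\ell/9\le\ell/n\le1/2$. The row therefore contributes at most $\frac n9U_\ell\le(U_\ell)_+$, which proves (B.5).

For $\Delta$, apply (B.1) to $\sigma^0$ and substitute $I=9-J-Z$:
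$$\Delta\ge\mathbb E\Big[11J+5J^2+5JZ-\frac{Z(9-Z)}6\Big]-\frac{16}3\bar J^2-\Big(\frac{16}3\bar J-8\Big)\bar Z.\tag{B.6}$$
The quantity $5JZ-Z(9-Z)/6$ is nonnegative when $J\ge1$, and is at least $-10/3$ when $J=0$.

### B.4 Three cases

**Case 1: $\bar J\le1/3$.** Here $Z\equiv0$ and $\Lambda\le18$. Taking $h=0$ in (B.5), a row contributes at most $0$, $1600$, $3888$ or $5848$ to $Q$, according as $J=0$, $1$, $2$ or $J\ge3$.

By (B.6), $(144-\Lambda)\Delta\ge126\,\mathbb E[11J+5J^2-\frac{16}9J]$. The corresponding contributions are $0$, $1792$, $4844$ and at least $9156$. This proves (B.4).

**Case 2: $\bar J>1/3$ and $\bar I\ge3.5\bar J$.** Here $\bar J\le2$ and $\bar Z\le9-4.5\bar J$. Take $h=\frac{40}3(1-\Theta/63)_+$. The first term of (B.5) contributes $\frac{25}3(\Lambda+42)$ to $Q$.

The functions $U_1,\dots,U_4$ are linear on $[0,63]$ and have slope $-1$ afterward. At $\Theta=0$ they are less than $0$, $4.2$, $9.5$ and $9.5$. At $\Theta=63$ they equal $-31$, $-9$, $3$ and $5$. Rows with $J\le1$ thus contribute nothing to $Q$, and the other rows contribute at most
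$$4.2\Lambda+85\quad(J=2),\qquad9.5\Lambda+797\quad(J=3),\qquad9.5\Lambda+939\quad(J\ge4).$$
Since $\Lambda\le72$, these are at most $(144-\Lambda)c_J$, where $c_0=c_1=0$, $c_2=5.5$, $c_3=21$ and $c_J=23$ for $J\ge4$. It suffices to show
$$\Delta-\mathbb Ec_J>R:=\frac{25(\Lambda+42)}{3(144-\Lambda)}.$$

The sequence $11J+5J^2-c_J$ begins $0,\ 16,\ 36.5,\ 57,\ 101$. It is at least $16J$, and also at least $20.5J-4.5+\frac{10}3\,1\{J=0\}$. Combining these bounds with (B.3) and (B.6) gives the following table.

| Range of $\bar J$ | Lower bound on $\Delta-\mathbb Ec_J$ | Endpoint values, at least | Endpoint values of $R$, at most |
|---|---|---|---|
| $[1/3,1]$ | $16\bar J-\frac{16}3\bar J^2$ | 4.74, 10.66 | 3.97, 8.89 |
| $[1,4/3]$ | $20.5\bar J-4.5-\frac{16}3\bar J^2$ | 10.66, 13.35 | 8.89, 13.20 |
| $[4/3,3/2]$ | $20.5\bar J-4.5-\frac{16}3\bar J^2$ | 13.35, 14.25 | 13.20, 13.20 |

On each range the lower bound is concave and $R$ is convex, so checking the endpoints suffices. For $\bar J\in[3/2,2]$, the bound on $\bar Z$ gives
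$$\Delta-\mathbb Ec_J\ge67.5-63.5\bar J+\tfrac{56}3\bar J^2>13.49>R.$$

**Case 3: $\bar I<3.5\bar J$.** Take $h=\sqrt{242}\,(1-\Theta/68)_+$. Every $U_\ell$ is nonpositive at $\Theta=0$ and for $\Theta\ge68$, and hence everywhere. Therefore
$$Q\le\tfrac{363}{32}\big(72+\tfrac{136}3\big)=1331.$$
Since $72\cdot18.5>1331$, it suffices to show that $\mathcal H(\sigma^0)\le53.5$.

For $\zeta\in[2/9,7/9]$, the quantity $W=\zeta^2i+(1-\zeta)^2j$ satisfies $nW\ge ij$ and $W\ge4n/81$. Consequently
$$45W=5nW+5(9-n)W\ge5ij+\tfrac16n(9-n).$$
By (B.1),
$$\mathcal H(\sigma^0)\le8\bar I+45\big(\zeta^2\bar I+(1-\zeta)^2\bar J\big)-\tfrac{16}3\bar I\bar J.$$

If $\bar J\le3.5\bar I$, choose $\zeta=\bar J/N$ with $N=\bar I+\bar J$. The right side becomes
$$(1-\zeta)\Big[(8+45\zeta)N-\tfrac{16}3\zeta N^2\Big]\le\frac{3(1-\zeta)(8+45\zeta)^2}{64\zeta}.$$
The last expression decreases in $\zeta$, because $45\zeta(1-2\zeta)<8$. Its value at $\zeta=2/9$ is less than $53.2$.

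If $\bar J>3.5\bar I$, choose $\zeta=7/9$. Using $\bar J\le9$, the right side is at most $36\bar I+20-18\bar I^2\le38$.

This proves (B.4) in every case. ∎

## C Rich regime details

Write $f=\sum_ic_i\phi(\hat w_i\cdot x)$ with $\|\hat w_i\|=\sqrt{KL}$, and put $C(f)=\sum_i|c_i|$. Then $\frac12\|\theta\|^2\ge\sqrt{KL}\,C(f)$, with equality after rescaling each unit.

For orthonormal symbols, the table $\omega_i$ of $\hat w_i$ has $\|\omega_i\|_\circ\le1$. Equality holds exactly when every block of $\hat w_i$ lies in the span of the symbols.

Extend $S$, $D$ and $H_t$ linearly to networks. The mean output is $S(f)$ on *same* examples and $D'(f)=(LD(f)-S(f))/(L-1)$ on *different* examples.

Let $t_*=1-\tau\le5/6$. The definition of $\tau$ gives $\psi(t_*)=\tau$, attained at the same densities. Lemmas 1 and 2 therefore yield
$$|H_{t_*}(\omega)|\le\tau\|\omega\|_\circ.\tag{C.1}$$

### C.1 Proof of Theorem 1

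**(a)** If $yf\ge1$ on the training set, then
$$2\tau C(f)\ge-2H_{t_*}(f)=\Big(t_*-\frac1L\Big)S(f)-\Big(1-\frac1L\Big)D'(f)\ge2-\tau-\frac2L.\tag{C.2}$$
Thus $C(f)\ge C_*:=(2-\tau-2/L)/(2\tau)$. Network (3), with an optimal density, makes both inequalities tight.

To reduce its width, note that the training outputs of parallel units form symmetric $L\times L$ arrays. Consider the linear program that minimizes $C$ over the same signed units while preserving the outputs. A basic solution uses at most $L(L+1)/2\le L^2$ units. So $C_*$ is attained at width $m$.

In any optimal network, the first inequality of (C.2) is tight for each unit. The equality cases of Lemmas 1 and 2 identify its table, and $\|\omega_i\|_\circ=1$ then identifies its weights.

**(b)** Put $\mu=\lambda\sqrt{KL}$. Let $f_*$ minimize $\mathcal L+\mu C$ over the following family. The subset units of each density share a nonnegative readout evenly, and an additional centroid unit has readout $-B\le0$. As in (a), the training outputs of $f_*$ can be realized at width $m$ without increasing $C$.

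The output of $f_*$ is constant on each class. By convexity,
$$\mathcal L(f)\ge\mathcal L(f_*)-G(f)+G(f_*),\qquad G=\rho_+S-\rho_-D',$$
where $\rho_\pm>0$ are half the magnitudes of the loss derivatives on the two classes. We can write $G=-\nu H_t$, with
$$\nu=\frac{2L\rho_-}{L-1},\qquad t=\frac{1+(L-1)\rho_+/\rho_-}L.$$
The first-order conditions for $f_*$ give
$$\nu\psi(t)\le\mu,\qquad\nu(1-t)\le\mu,\qquad G(f_*)=\mu C(f_*).$$

If $B>0$, the second inequality is tight, so $t<1$. If $B=0$, then $f_*\ge0$, so $\rho_+\le\rho_-$ and $t\le1$.

For $t\ge t_*$, use Lemma 1 and $H_t\le H_{t_*}\le\tau\|\omega\|_\circ\le\psi(t)\|\omega\|_\circ$. For $t\le t_*$, use Lemma 2 and $-H_t\le-H_{t_*}\le\tau\|\omega\|_\circ\le(1-t)\|\omega\|_\circ$. In both cases $\nu|H_t(\omega)|\le\mu$ on the unit ball, with equality only at subset tables.

Every network therefore satisfies
$$\mathcal L(f)+\mu C(f)\ge\mathcal L(f_*)+\mu C(f_*)+[\mu C(f)-G(f)].$$
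The bracket is nonnegative, and it vanishes only if all units are subset units. ∎

### C.2 Proof of Theorem 2(a)

All constants hidden in $O(\cdot)$ are absolute. Fix a small $\epsilon>0$ and set $c=\epsilon^2/8$.

Let $\Sigma$ be the $d\times L$ matrix of symbols. Its singular values lie within $\sqrt{L/d}+s$ of 1 with probability at least $1-2e^{-ds^2/2}$ (Davidson & Szarek, 2001). They therefore lie in $[1-\epsilon,1+\epsilon]$ with probability at least $1-2e^{-cd}$. We work on this event, and let $V=\Sigma(\Sigma^\top\Sigma)^{-1/2}$, which has orthonormal columns.

**Step 1: most units are nearly optimal.** Replacing the weights of each subset unit by $\Sigma(\Sigma^\top\Sigma)^{-1}\sigma$ gives a network with margin 1 and cost at most $C_*/(1-\epsilon)$. Scale the given network to have margin 1. Then $C(f)\le C_*+O(\epsilon)$, where $C_*\le6$.

Let $\omega_i$ be the table of $\hat w_i$ relative to the columns of $V$. It differs from the table relative to $\Sigma$ by at most $\epsilon$ in $\|\cdot\|_\circ$. Define
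$$\delta_i=\tau+\operatorname{sgn}(c_i)H_{t_*}(\omega_i)\ge0.$$
Repeating (C.2) with this error gives
$$\sum_i|c_i|\delta_i=O(\epsilon),\qquad S(f)\le1+O(\epsilon).\tag{C.3}$$
In particular, the mean of $|f-1|$ over *same* training examples is $O(\epsilon)$.

**Step 2: nearly optimal units are nearly subset units.** For $L\ge7$, some multiple of $1/L$ lies in $[29/84,41/84]\subset(1/3,1/2)$. Hence $\tau\ge1/6+c_0$ for an absolute constant $c_0>0$.

If $c_i<0$, Lemma 2 gives
$$\tau-\delta_i\le\tfrac16+(\tau-\tfrac16)\langle(\omega_i)_+\rangle.$$
So $\langle(\omega_i)_+\rangle\ge1-O(\delta_i)$, and $\|\omega_i-1\|_\circ^2=O(\delta_i)$.

If $c_i>0$, then (A.3) gives $\langle|\omega_i|\rangle\ge1-6\delta_i$ and $\bar o(\sigma^{1/2})\le12\delta_i$. The table is therefore within squared distance $O(\delta_i)$ of its table of signs, and only a fraction $O(\delta_i)$ of its entries have magnitude at most $1/2$. Two columns of signs thus disagree on a fraction $O(\delta_i)$ of the rows, on average. Repeating a suitable column gives a subset table $\sigma_i$ with $\|\omega_i-\sigma_i\|_\circ^2=O(\delta_i)$.

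We may take the density of $\sigma_i$ to lie in $[1/3,1/2]$. Any other density has $-H_{t_*}\le\tau-c_0$, and $H_{t_*}$ is 2-Lipschitz. Such a density can therefore arise only when $\delta_i$ exceeds a constant, in which case any subset table will do.

For either sign of $c_i$, we have found a subset table $\sigma_i$ with $\langle\omega_i\sigma_i\rangle\ge1-O(\delta_i)$. Identifying $\sigma_i$ with its column, we obtain
$$\|\hat w_i-(V\sigma_i;\dots;V\sigma_i)\|^2=O(KL\delta_i).$$
Let $f^\circ$ be the network with these parallel weights and the same coefficients $c_i$. By (C.3) and Cauchy–Schwarz, on a test input,
$$\mathbb E|f-f^\circ|=O\big(\sqrt{\epsilon L/d}\big).\tag{C.4}$$
Likewise, on each training class, $f$ evaluated on the symbols $\Sigma$ and $f^\circ$ evaluated on the symbols $V$ differ by $O(\sqrt\epsilon)$ in mean absolute value.

Let $A$ and $B$ be the total magnitudes of the positive and negative coefficients. The margin conditions give $A,B\ge1/2-O(\sqrt\epsilon)$.

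Put $b=\sum_{c_i>0}c_i\sigma_i\in\mathbb R^L$. The output of $f^\circ$ on the $u$th *same* example is $A+b_u-2B$. So $b$ has bounded entries and is within $O(\sqrt\epsilon)$ of a constant vector in mean absolute value. Its component orthogonal to $\mathbf 1$ therefore satisfies $\|b^\perp\|^2/L=O(\sqrt\epsilon)$.

**Step 3: the output is rarely close to zero.** On the two test classes, $f^\circ$ has the law of $2\sqrt{L/d}\,F$ and $\sqrt{2L/d}\,F$ respectively, where
$$F=\sum_{c_i>0}c_i\phi(m_iY+N_i)-B\phi(Y).$$
Here, for a standard normal $\gamma\in\mathbb R^L$, we put $Y=\mathbf 1\cdot\gamma/\sqrt L$ and $N_i=\sigma_i^\perp\cdot\gamma/\sqrt L$, and $m_i\in[-1/3,0]$ is the mean of $\sigma_i$. The $N_i$ are jointly independent of $Y$ and have variance at least $8/9$.

On $Y>0$, the function $F$ decreases in $Y$ at rate at least $B$. Hence $\Pr(|F|\le s,\ Y>0)=O(s)$.

On $Y\le0$,
$$F\ge\tfrac12\sum_{c_i>0}c_i|N_i|+\tfrac12\sum_{c_i>0}c_iN_i.$$
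If the first sum is at most $4s$, then units carrying half of the weight $A$ have $|N_i|\le8s/A$. By Markov's inequality this has probability $O(s)$. The second sum has variance $\|b^\perp\|^2/L$, so it falls below $-2s$ with probability $O(\sqrt\epsilon/s^2)$.

Together with (C.4), these bounds show that $f$ and $f^\circ$ disagree with probability $O(s+\sqrt\epsilon/s^2)$ for $s\le1$. Take $s=\epsilon^{1/6}$. Since $f^\circ$ has accuracy $1/2$, the accuracy of $f$ is $1/2+O(\epsilon^{1/6})$. ∎

### C.3 Proof of Theorem 2(b)

For $d\ge C_0\log L$, all entries of $\Sigma^\top\Sigma-I$ are at most $0.1$ in magnitude, except with probability $1/L$. On this event the function $6g$ from (2) has margin at least 1.

Both terms of $g$ have the form $\sqrt{2\pi}\,\mathbb E\phi(w\cdot x)$. For $\|z+z'\|$, repeat one standard normal vector on every patch. For $\|x\|$, use independent ones. In both cases $\mathbb E\|w\|\le\sqrt{Kd}$. By Carathéodory's theorem, a network of width $K^2L^2$ has the same training outputs as $6g$ and satisfies $\sum_i|a_i|\|w_i\|\le R_0=O(\sqrt{Kd})$. A max-margin network scaled to margin 1 satisfies the same bound.

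Place each pair $(s_u,s_u)$, and each pair $(s_{2u-1},s_{2u})$, at independent random patches. This gives, for each class, an i.i.d. sample of size at least $\lfloor L/2\rfloor$ from the test distribution, all of it contained in the training set.

On $n$ independent inputs, networks with $\sum_i|a_i|\|w_i\|\le R_0$ have expected Rademacher complexity $O\big(R_0\sqrt{\mathbb E\|x\|^2/n}\big)$ (Bach, 2017). Here $\mathbb E\|x\|^2=2$, and the empirical ramp loss is zero. Symmetrization and contraction bound the expected test error by $O(R_0/\sqrt L)+1/L$. ∎

## D Lazy regime details

The ReLU NTK is proportional to $\|x\|\|x'\|\kappa(\cos\angle(x,x'))$, where
$$\kappa(s)=s\Big(1-\frac{\arccos s}\pi\Big)+\frac{\sqrt{1-s^2}}{2\pi}=\frac1{2\pi}+\frac s2+\frac{3s^2}{4\pi}+O(s^4).$$
We normalize it to equal $\kappa$ on pairs of training inputs.

Call a patch together with a symbol a *cell*. Two training inputs that share $j$ cells have kernel value $\kappa_0+j\kappa_1+\kappa_2\,1\{j=2\}$, where
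$$\kappa_0=\kappa(0),\qquad\kappa_1=\kappa(\tfrac12)-\kappa(0)>0,\qquad\kappa_2=\kappa(1)-2\kappa(\tfrac12)+\kappa(0)=\frac13-\frac{\sqrt3-1}{2\pi}.$$

Give each distinct *same* input the dual coefficient $b_+$ and each distinct *different* input the coefficient $-b_-$. Put
$$e=b_+-(L-1)b_-,\qquad T=\binom K2L\kappa_0+2(K-1)\kappa_1.$$
The training outputs are $eT+\kappa_2b_+$ and $eT-\kappa_2b_-$. Setting them equal to $1$ and $-1$ gives
$$e=-\frac{L-2}{LT+\kappa_2},\qquad b_\pm=\frac{1\mp eT}{\kappa_2}>0.$$
The KKT conditions hold, so this is the max-margin classifier. As $L\to\infty$, we have $eT\to-1$ and $b_+\to2/\kappa_2$, while $e$ and $b_-$ are $O(1/L)$.

For a test input, put $g_u=z\cdot s_u/(\sqrt2\|x\|)$, and define $g'_u$ likewise from $z'$. With $\tilde\kappa=\kappa-\kappa_0$, the output is a positive multiple of
$$\binom K2Le\kappa_0+(K-2)e\sum_u\big[\tilde\kappa(g_u)+\tilde\kappa(g_u')\big]+\sum_{u,u'}\big[(b_++b_-)1\{u=u'\}-b_-\big]\tilde\kappa(g_u+g'_{u'}).$$

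With probability tending to 1, all $g_u$ and $g'_u$ are $O(\sqrt{\log d/d})$. The first term tends to $-1$, and the second tends to 0.

Expand $\tilde\kappa$ in the third term. The coefficient array has row and column sums $e$, so the linear terms and pure squares vanish in the limit. Its absolute values sum to $O(L)$, so the quartic remainder also vanishes. What remains is
$$\frac3{2\pi}\Big[(b_++b_-)\,g\cdot g'-b_-\Big(\sum_ug_u\Big)\Big(\sum_ug'_u\Big)\Big].$$
The two sums are bounded in probability. The product $g\cdot g'$ equals $L/(4d)+o_P(1)$ on *same* inputs and $o_P(1)$ on *different* inputs.

The displayed multiple of the output is therefore $-1+o_P(1)$ on *different* inputs. On *same* inputs it is
$$-1+\frac{3L}{4\pi\kappa_2d}+o_P(1).$$
Since $4\pi\kappa_2/3=0.908\ldots<0.91$, Theorem 3 follows. ∎

## E Small grid details

**Proof of Proposition 4.** Changing the number of columns of a parallel table alters neither $H_t$ nor its norm. So (C.1) holds for parallel units at every $K$, and a parallel network with margin 1 has cost at least $C_*$.

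Suppose some table of norm 1 has $H_{t_*}(\omega)>\tau$. Add to network (3), with an optimal density, the average of this unit over all permutations of symbols and patches. Give the average a small negative readout $-\epsilon$, and adjust $A,B>0$ to restore the outputs $\pm1$. Then
$$\tau C_*=-H_{t_*}(f)=\tau(A+B)+\epsilon H_{t_*}(\omega)>\tau C(f).$$
A basic solution realizes these outputs at no greater cost with at most $K^2L^2$ units. So no parallel network is optimal.

It remains to find such a table. By averaging over subtables, it suffices to take $K=5$. Group the rows in blocks of five, setting any leftover rows to zero. Each block consists of the cyclic shifts of $(1,1,1,-1,-1)$, multiplied by a common magnitude.

If a fraction $n$ of the rows is active at some level, (A.2) gives
$$H_{t_*}(\sigma)=A_0n-\tfrac6{25}n^2,\qquad A_0=\tfrac3{10}(1+\tau).$$
Give the block at quantile $n$ the magnitude $(A_0-\frac{12}{25}n)_+$. As $L\to\infty$, both $H_{t_*}(\omega)$ and $\|\omega\|_\circ^2$ converge to the limit of $25A_0^3/36$, which exceeds $0.0301$. The limit of $\tau^2$ is below $0.0295$. Hence $H_{t_*}(\omega)>\tau\|\omega\|_\circ$ for large $L$. ∎

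**Proof of Proposition 5.** Put $r_p=\|v^p\|$. The objective is a positive multiple of
$$\Psi=\sum_{p\ne q}\Big[\sqrt{r_p^2+r_q^2}-\|v^p+v^q\|\Big].$$
For real numbers,
$$|x+y|=\max(|x|,|y|)+\operatorname{sgn}(x)\operatorname{sgn}(y)\min(|x|,|y|),$$
and the last term is a positive semidefinite kernel. Apply this to the numbers $v^p\cdot\gamma$ for a standard normal $\gamma$, sum over all $p,q$, and take expectations. Bounding the expected maximum below by the maximum of the expectations, and removing the diagonal terms, gives
$$\sum_{p\ne q}\|v^p+v^q\|\ge\sum_{p\ne q}\max(r_p,r_q)-\sum_pr_p.$$

Since $\sqrt{r^2+r'^2}\le\max(r,r')+(\sqrt2-1)\min(r,r')$,
$$\Psi\le(\sqrt2-1)\sum_{p\ne q}\min(r_p,r_q)+\sum_pr_p\le\big[(\sqrt2-1)(K-1)+1\big]\sqrt K.$$
Equality requires all $r_p$ to be equal. It then requires $|v^p\cdot\gamma|=|v^q\cdot\gamma|$ almost surely, so that $v^p=\pm v^q$. Among these configurations, direct substitution shows that the bound is attained exactly when the two signs occur equally often. ∎
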